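# Local Composite Quantile Regression with Many Additive Category Effects: Efficiency Bounds and Cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much can local composite quantile regression (CQR) with $q$ quantiles gain or lose against the local linear estimator when both smooth over categorical covariates? We answer this for a model with $p$ continuous covariates, symmetric homoscedastic errors, and $r$ balanced categorical covariates with a growing number of levels and arbitrary additive effects. Both estimators use least squares cross-validation over a fixed fine grid that avoids finitely many exceptional values. For log-concave errors, the relative efficiency of CQR lies asymptotically between $\{q/(q+1)\}^2$ and $\{(1+1/q)^{2r}/R_1(q)\}^{4/(p+4)}$, up to a tolerance that vanishes with the mesh. Here $R_1(q)$ is the usual CQR variance factor. The lower constant is the best one valid for all $r$. The upper constant exceeds one even for normal errors and grows exponentially in $r$. It is attained when the levels are numerous enough and a few have large effects. Cross-validation then sets the weight borrowed from other levels at the breakdown point of CQR. We also find the best lower constant without log-concavity.

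**Keywords:** Local Composite Quantile Regression, Categorical Kernel, Cross-validation, Relative Efficiency, Breakdown Point.
**JEL Classifications:** C14; C21.

## 1 Introduction

Kernel regression can accommodate a categorical covariate by giving observations from other categories a reduced weight, governed by a bandwidth $\lambda$; see Racine and Li (2004) and Li and Racine (2004). Under a least squares criterion this amounts to linear shrinkage across categories, a connection developed by Kiefer and Racine (2009) and Heiler and Mareckova (2021).

The local CQR smoother of Kai, Li, and Zou (2010), which builds on Zou and Yuan (2008), averages $q$ local quantile estimates. With one continuous covariate, its efficiency relative to the local linear estimator is $R_1(q)^{-4/5}$. For normal errors this number is below one. Huang and Lin (2018) add the categorical kernel and choose both bandwidths by least squares cross-validation. In their simulations CQR selects a larger $\lambda$ than the local linear method and is often more accurate, but they give no theoretical efficiency comparison. Li, Li, and Li (2021) establish the optimality of cross-validation for a single quantile with mixed data. These two papers hold the number of categories fixed. For relevant covariates the categorical kernel then leaves the leading variance unchanged.

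We ask which of the two estimators makes better use of the categorical kernel. To give that kernel a first-order role, we let the number of levels grow, as it does for regions, occupations, or firms. The kernel mixes the response distributions of different levels. A mean reacts linearly to a distant component of a mixture, whereas a quantile hardly reacts until that component has enough mass. If a level keeps more than a fraction $q/(q+1)$ of the weight, its CQR bias stays bounded however far it lies from the others. CQR can therefore borrow from other levels when least squares cannot, in the spirit of the limited translation rules of Efron and Morris (1971).

We turn this observation into efficiency bounds of the kind introduced by Hodges and Lehmann (1956), with the worst and best cases taken over the category effects. We assume a balanced design, additive effects, symmetric homoscedastic errors, and cross-validation on a fixed fine grid. The sizes of the effects are unrestricted. For log-concave errors both bounds are explicit and sharp in the sense stated in the abstract. With normal errors, one continuous covariate, and $q=5$, the classical efficiency is $0.93$, while the best case is $1.25$ for one categorical covariate and $2.24$ for three. This gain is possible when the number of levels is of larger order than $n^{4/(4r+p+4)}$, and impossible when it is of smaller order.

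Section 2 describes the model and expands the losses of the two estimators. Section 3 treats cross-validation and states the efficiency bounds. Section 4 evaluates them for specific error laws, and Section 5 gives conclusions. The appendices contain all proofs.

## 2 Local CQR Smoothing with Many Categories

The observations satisfy

$$Y_i=g(X_i)+\varepsilon_i,\qquad g(x^c,d)=m(x^c)+\theta(d),\qquad \theta(d)=\sum_{t=1}^r\theta_t(d_t),\tag{1}$$

where $X_i=(X_i^c,X_i^d)\in\mathbb R^p\times\{0,\dots,C-1\}^r$. The effects $\theta_t(\cdot)$ are arbitrary and may change with $n$. Neither estimator uses the additive structure.

Let $D$ be a uniformly distributed cell. We also write $\theta_t$ for the random variable $\theta_t(D_t)$, and $\bar\theta_t$ for its mean. Both estimators are translation equivariant, so we take zero to be a median of each $\theta_t$. Put

$$A=\sum_t\operatorname{Var}\theta_t,\qquad \mathcal E=\sum_t\mathbb E\min(\theta_t^2,1).$$

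A mean and a median differ by at most one standard deviation, so $\mathcal E\le\sum_t\mathbb E\theta_t^2\le2A$.

Let $\tau_k=k/(q+1)$ and $\rho_\tau(y)=y(\tau-1\{y<0\})$. Let $d_{ix}$ count the coordinates in which $X_i^d$ and $x^d$ differ. The CQR estimator is $\hat g(x)=q^{-1}\sum_k\hat a_k$, where $(\hat a_1,\dots,\hat a_q,\hat b)$ minimizes

$$\sum_{k=1}^q\sum_{i=1}^n\rho_{\tau_k}\big(Y_i-a_k-b^T(X_i^c-x^c)\big)\,W\Big(\frac{X_i^c-x^c}h\Big)\lambda^{d_{ix}}.\tag{2}$$

The local linear (LS) estimator uses the same weights with one intercept and squared loss. Ties are resolved by a measurable rule that depends only on $x$ and the observations with positive weight.

Write $N=n/C^r$ for the mean cell size, $\alpha=4/(p+4)$, and $v=N^{-\alpha}$. We parametrize the bandwidths by $s>0$ and $w\in[0,1]$:

$$h=sN^{-1/(p+4)},\qquad \lambda=\frac{1-w}{1+(C-1)w}.$$

After normalization, the categorical kernel is the transition probability $P_w(d,d')$ that treats the coordinates independently, keeping each with probability $w$ and otherwise redrawing it uniformly. Thus $w=1$ splits the sample by cell, and $w=0$ pools all cells. For a weight function $M$ and $M_i=M(X_i^c)$, the loss is

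$$\mathrm{ASE}(s,w)=n^{-1}\sum_iM_i\{\hat g(X_i)-g(X_i)\}^2.$$

**Assumption 1.** The triples $(X_i^c,X_i^d,\varepsilon_i)$ are i.i.d. with independent components, and $X_i^d$ is uniform. The integers $p,r,q\ge1$ are fixed, $C\to\infty$, and $N\ge n^{c_0}$ for some $c_0>0$.

**Assumption 2.** $M\ge0$ is bounded, vanishes off a compact set $\mathcal M$, and satisfies $\mathbb EM_1=1$. The vector $X^c$ has a density $f$. On a neighborhood of $\mathcal M$, $f$ is positive and Lipschitz, and $m$ is twice continuously differentiable. Also $\mathbb E[M_1\{\operatorname{tr}m''(X_1^c)\}^2]>0$.

**Assumption 3.** $W$ is a bounded, even, compactly supported density with $\int uu^TW(u)du=\mu_2I_p$.

**Assumption 4.** $\varepsilon$ is symmetric with variance one. Its distribution function $F_\varepsilon$ has a positive Lipschitz density $f_\varepsilon$.

Let $c_k=F_\varepsilon^{-1}(\tau_k)$ and $\tau_{kk'}=\tau_k\wedge\tau_{k'}-\tau_k\tau_{k'}$. Define

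$$R_1=R_1(q)=\frac1{q^2}\sum_{k,k'}\frac{\tau_{kk'}}{f_\varepsilon(c_k)f_\varepsilon(c_{k'})},\qquad \Lambda=\frac{\mu_2}2\operatorname{tr}m'',\qquad b_0=\mathbb E[M_1\Lambda(X_1^c)^2],\qquad b_1=\int W^2\int M.$$

Let $T(Z)$ be the average of the $\tau_1,\dots,\tau_q$ quantiles of $Z$. For $\xi\sim\mathrm{Bernoulli}(w)$ independent of $\varepsilon$, set

$$\varphi(w,z)=\frac{T(\xi z+\varepsilon)}z,\qquad\varphi(w,0)=w,\qquad\kappa=\sup_{0<w\le1,\ z\in\mathbb R}\frac{\varphi(w,z)}w.$$

So $\varphi(w,z)$ is the fraction of an isolated effect $z$ that survives CQR smoothing. For LS this fraction is $w$.

**Proposition 1.** *Let Assumption 4 hold.*

*(i) $\varphi$ takes values in $[0,1]$, is even in $z$, and is nondecreasing in $w$. The function $z\varphi(w,z)$ is nondecreasing in $z$. Also $1-\varphi(w,z)=\varphi(1-w,z)$, and $\varphi(w,z)=w+O(|z|)$ as $z\to0$.*

*(ii) If $\tau_k<w<\tau_{k+1}$ with $0\le k\le q$, then $z\varphi(w,z)=kz/q+O(1)$ as $|z|\to\infty$.*

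*(iii) $1+1/q\le\kappa<\infty$, and $(1-\kappa w)_+\le1-\varphi(w,z)\le\min\{1,\kappa(1-w)\}$.*

*(iv) If $f_\varepsilon$ is log-concave, then $\kappa=1+1/q$ and $R_1<(1+1/q)^2$.*

Call $w$ *regular* if no event determined by $r$ independent Bernoulli$(w)$ variables has probability in $\{\tau_1,\dots,\tau_q\}$. Each such probability is a polynomial in $w$ that equals $0$ or $1$ at the endpoints. Hence $0$ and $1$ are regular, and only finitely many values are not. The values $\tau_1,\dots,\tau_q$ are not regular.

For $D'\sim P_w(d,\cdot)$ independent of $\varepsilon$, define

$$\beta(d)=T\{\theta(D')+\varepsilon\}-\theta(d),\qquad B(w)=\mathbb E\beta(D)^2.$$

Note that $B(1)=0$.

**Theorem 1.** *Let Assumptions 1 to 4 hold, and fix $s>0$ and a regular $w$. Then $\mathrm{ASE}_{LS}/\mathcal R_{LS}\to_p1$, where*

$$\mathcal R_{LS}(s,w)=v\,(b_0s^4+b_1w^{2r}s^{-p})+(1-w)^2A.$$

*If $w=1$ or $\mathcal E\to0$, then $\mathrm{ASE}_{CQR}/\mathcal R_{CQR}\to_p1$, where*

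$$\mathcal R_{CQR}(s,w)=v\,(b_0s^4+b_1R_1w^{2r}s^{-p})+B(w).$$

*If $\mathcal E\to0$, then*

$$B(w)=\sum_t\mathbb E\big[\{1-\varphi(w,\theta_t)\}^2(\theta_t-\bar\theta_t)^2\big]+o(A).\tag{3}$$

**Remark 1.** The categorical bias in Theorem 2 of Huang and Lin (2018) is linear in the difference between categories. It is obtained by linearizing $F_\varepsilon$ across that difference, which is accurate only for small differences. Our results come from the nonlinearity of $z\varphi(w,z)$.

## 3 Cross-validation and Relative Efficiency

Let $\hat g_{-i}$ be the fit without observation $i$. Each estimator selects its own $(\hat s,\hat w)$ by minimizing

$$CV(s,w)=n^{-1}\sum_iM_i\{Y_i-\hat g_{-i}(X_i)\}^2$$

over a common grid $G=G_s\times G_w$.

**Assumption 5.** $G_s\subset(0,\infty)$ and $G_w\subset[0,1]$ are finite and do not depend on $n$. The set $G_w$ consists of regular values and contains $0$ and $1$.

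The grid is *$\delta$-fine* if $G_w$ meets every interval of length $\delta$ in $[0,1]$, and $G_s$ meets every such interval in $[0,1/\delta]$.

**Theorem 2.** *Let Assumptions 1 to 5 hold. Suppose that $\mathcal E\to0$ or $\liminf\mathcal E>0$, and in the second case redefine $B(w)=\infty$ for $w<1$. Then, for each of the two estimators,*

$$\frac{\mathrm{ASE}(\hat s,\hat w)}{\min_G\mathcal R}\to_p1,\qquad\frac{\mathcal R(\hat s,\hat w)}{\min_G\mathcal R}\to_p1.$$

Every sequence of effects has a subsequence of one of these two kinds, so the next theorem needs no condition on the effects. Following Huang and Lin (2018), we measure efficiency by $\mathrm{RASE}=\mathrm{ASE}_{LS}/\mathrm{ASE}_{CQR}$, with each loss evaluated at its own cross-validated bandwidths. Define

$$\underline E=\min\{R_1^{-\alpha},\kappa^{-2}\},\qquad\overline E=\max\{1,(\kappa^{2r}/R_1)^\alpha\}.$$

**Theorem 3.** *Let Assumptions 1 to 5 hold. For every $\eta>0$ there is $\delta>0$ such that, for every $\delta$-fine grid and every sequence of effects,*

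$$P\big(\underline E-\eta\le\mathrm{RASE}\le\overline E+\eta\big)\to1.$$

*If $Cv\to0$, then $\overline E$ can be replaced by $\max\{1,R_1^{-\alpha}\}$.*

**Theorem 4.** *Let Assumptions 1 to 5 hold.*

*(i) Suppose $\mathcal E=o(v)$, $A/v\to\infty$, and $A=O(1)$. With probability tending to one, LS selects $\hat w=1$ and CQR selects the smallest grid value above $q/(q+1)$. For every $\eta>0$ and all sufficiently fine grids,*

$$P\Big(\big|\mathrm{RASE}-\{(1+1/q)^{2r}/R_1\}^\alpha\big|\le\eta\Big)\to1.$$

*Such effects exist whenever $Cv\to\infty$.*

*(ii) Suppose $\mathcal E=o(v)$ and $A/v\to\bar A\in(0,\infty)$. With probability tending to one, CQR selects either $\hat w=0$ or the smallest grid value above one of $\tau_1,\dots,\tau_q$.*

*(iii) For every $E>\underline E$ there are $r$, a sequence $C$, and effects such that $P(\mathrm{RASE}\le E)\to1$ for all sufficiently fine grids.*

Combining these results with Proposition 1(iv) gives explicit constants.

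**Corollary 1.** *Let Assumptions 1 to 5 hold, with $f_\varepsilon$ log-concave. The constants in Theorem 3 are*

$$\underline E=\Big(\frac q{q+1}\Big)^2,\qquad\overline E=\Big\{\frac{(1+1/q)^{2r}}{R_1(q)}\Big\}^{4/(p+4)}>1.$$

*The first is the largest constant valid for all $r$. The second is attained for each $r$ whenever $Cv\to\infty$.*

**Remark 2.** The condition $Cv\to\infty$ says that $C/n^{4/(4r+p+4)}\to\infty$. For $p=r=1$ the threshold is $n^{4/9}$ levels. Below the threshold, Theorem 3 excludes any gain under normal errors.

**Remark 3.** In Theorem 4(i), the borrowed weight $1-\hat w$ lies just below $1/(q+1)$, the breakdown point of $T$. In the original parametrization, $C\hat\lambda$ is close to $1/q$ for CQR, while $\hat\lambda=0$ for LS. Each categorical covariate multiplies the CQR variance by about $\{q/(q+1)\}^2$, at a negligible cost in bias. Part (ii) shows that under stronger smoothing $\hat w$ locks onto the lower quantile levels.

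## 4 Numerical Values

Table 1 evaluates Corollary 1 for $p=1$. The entries are computed from the formulas, without simulation.

**Table 1: Efficiency of CQR relative to LS.**

| Errors | $q$ | $\underline E$ | Classical $R_1^{-4/5}$ | $\overline E$, $r=1$ | $\overline E$, $r=2$ | $\overline E$, $r=3$ |
|---|---|---|---|---|---|---|
| Normal | 1 | 0.25 | 0.70 | 2.11 | 6.40 | 19.41 |
| | 5 | 0.69 | 0.93 | 1.25 | 1.67 | 2.24 |
| | 9 | 0.81 | 0.97 | 1.14 | 1.35 | 1.60 |
| | 19 | 0.90 | 0.99 | 1.07 | 1.16 | 1.26 |
| Laplace | 1 | 0.25 | 1.74 | 5.28 | 16.00 | 48.50 |
| | 5 | 0.69 | 1.22 | 1.63 | 2.19 | 2.93 |
| | 9 | 0.81 | 1.15 | 1.37 | 1.62 | 1.91 |
| | 19 | 0.90 | 1.10 | 1.19 | 1.29 | 1.40 |

For normal errors, the best-case ranking of these values of $q$ reverses the classical one. For every log-concave law, the guarantee $\underline E$ tends to one as $q$ grows. This fails for polynomial tails.

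**Proposition 2.** *Let Assumption 4 hold, and suppose $yf_\varepsilon(y)/\{1-F_\varepsilon(y)\}\to\nu\in(2,\infty)$ as $y\to\infty$. Then*

$$\liminf_{q\to\infty}\kappa\ge\nu^{-1}\sum_{j\ge1}j^{-1-1/\nu}>1.$$

For standardized $t_3$ errors the right side is $1.2003$. By Theorem 4(iii), the worst-case efficiency over $r$ and the effects is then below $0.70$ for all large $q$.

## 5 Conclusions

With many categories, the efficiency of local CQR depends on the constant $\kappa$ as well as on its variance factor. In the additive balanced model, CQR can outperform local linear regression under normal errors by a factor exponential in the number of categorical covariates. Under log-concave errors its worst-case efficiency is $\{q/(q+1)\}^2$.

The comparison is between the two kernel smoothers, and not with estimators that impose additivity. We make no claim for interactions, unbalanced designs, heteroscedastic errors, or a continuum of bandwidths. The binary designs simulated by Huang and Lin (2018) are also outside our framework.

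## Appendix A Lemmas

Assumptions 1 to 4 are in force, $(s,w)$ is fixed, and $n$ is large. The constant $K$ may change between occurrences and may depend on $(s,w)$, but not on $n$ or the evaluation point. We use $h^4=s^4v$, $(Nh^p)^{-1}=vs^{-p}$, and $nv\ge n^{p/(p+4)}$. Both $v$ and $h$ decrease at least polynomially in $n$. Let $\chi$ denote truncation to $[-1,1]$. Proposition 1 is proved in Appendix B without these lemmas.

For a cell $d$, put $z_t=\theta_t(d_t)$ and $z=(z_1,\dots,z_r)$. Let $H_d$ be the distribution function of $\theta(D')+\varepsilon$. Let $H_d^0$ be that of $\sum_t\xi_tz_t+\varepsilon$, where the $\xi_t$ are independent Bernoulli$(w)$. Put $Q_k=H_d^{-1}(\tau_k)$ and $\ell_k=H_d'(Q_k)$. The densities of $H_d$ and $H_d^0$ are uniformly bounded and Lipschitz.

**Lemma 1.** *Suppose $w=1$, or $w$ is regular and $\mathcal E\to0$. Then, uniformly in $d$, we have $1/K\le\ell_k\le K$ and $|Q_k-(H_d^0)^{-1}(\tau_k)|\le K\sqrt{\mathcal E}$.*

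*Proof.* There is $c>0$ such that, for all $z$, $y$, and $k$,

$$|H_d^0(y)-\tau_k|\le c\quad\Longrightarrow\quad(H_d^0)'(y)\ge c.$$

Otherwise, along some sequence, the density tends to zero while $H_d^0(y)\to\tau_k$. Since $f_\varepsilon$ is positive and continuous, along a subsequence $y-\sum_t\xi_tz_t\to\pm\infty$ for each value of $(\xi_t)$ with positive probability. Then $\tau_k$ is the probability of an event determined by $(\xi_t)$, which contradicts regularity.

Next, $H_d$ and $H_d^0$, and also their densities, differ uniformly by at most

$$K(1-w)\sum_t\mathbb E\min(|\theta_t|,1)\le K(1-w)\sqrt{\mathcal E}.$$

Both claims follow. □

**Lemma 2.** *Suppose $w<1$ is regular and $\mathcal E\to0$. Then (3) holds, and:*

*(a) $B(w)\ge\mathcal E/K$ and $\mathbb E\beta(D)=o(\sqrt{B(w)})$.*

*(b) If $w>\tau_q$, then $B(w)\le K\mathcal E(1+A)$.*

*(c) If $\mathcal E=o(A)$ and $\tau_k\le w<\tau_{k+1}$, then $B(w)/A\to(1-k/q)^2$.*

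*Proof.* We may assume $\mathcal E>0$. Call a coordinate *large* if $|z_t|>\mathcal E^{1/4}$. Under the uniform law on cells this has probability at most $\sqrt{\mathcal E}$. Let $I_0,I_1,I_2$ indicate zero, one, and at least two large coordinates. Put $\bar\chi_t=\mathbb E\chi(\theta_t)$, so that $|\bar\chi_t|\le\sqrt{\mathcal E}$.

Taylor's theorem gives, for all real $y,y_1,\dots,y_r$,

$$\Big|F_\varepsilon\Big(y-\sum_ty_t\Big)-F_\varepsilon(y)+f_\varepsilon(y)\sum_t\chi(y_t)\Big|\le K\sum_t\min(y_t^2,1).$$

Take $y_t=\theta_t(D_t')$ and average. When $I_0=1$, this gives $H_d(y)=F_\varepsilon(y-y_0)+O(|z|^2+\mathcal E)$ uniformly in $y$, where $y_0=\sum_t\{wz_t+(1-w)\bar\chi_t\}$. Hence, uniformly on these cells, $Q_k-\theta(d)\to c_k$, $\ell_k\to f_\varepsilon(c_k)$, and

$$\beta(d)=-(1-w)\sum_t(z_t-\bar\chi_t)+O(|z|^2+\mathcal E).\tag{4}$$

Adding a bounded random variable moves a quantile by at most its bound. So Lemma 1 gives, for every cell and every $t$,

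$$\beta(d)=-\{1-\varphi(w,z_t)\}z_t+O\Big(\sum_{t'\ne t}|z_{t'}|+\sqrt{\mathcal E}\Big).\tag{5}$$

Define $\beta_t^*=\{1-\varphi(w,z_t)\}z_t-(1-w)\bar\chi_t$ and $\beta^*=-\sum_t\beta_t^*$. Use (4) on $I_0$, use (5) with the large coordinate on $I_1$, and use (5) with any coordinate on $I_2$. Independence of the coordinates yields

$$\mathbb E[(\beta-\beta^*)^2(I_0+I_1)]\le K\mathcal E^{3/2},\qquad\mathbb E[(\beta-\beta^*)^2I_2]\le KA\sqrt{\mathcal E}.\tag{6}$$

Moreover,

$$|\bar\theta_t-\bar\chi_t|\le\sqrt{2A\mathcal E},\qquad|\bar\theta_t|\le\sqrt{2A},\qquad\mathbb E\{\varphi(w,\theta_t)-w\}^2\le K\mathcal E.$$

Thus $\mathbb E\beta_t^*=o(\sqrt A)$, and $\beta_t^*$ differs from $\{1-\varphi(w,\theta_t)\}(\theta_t-\bar\theta_t)$ by $o(\sqrt A)$ in $L^2$. The $\beta_t^*$ are independent, so (3) follows from (6).

(a) Choose $t$ with $\mathbb E\min(\theta_t^2,1)\ge\mathcal E/r$. By Proposition 1(i), $\{1-\varphi(w,y)\}y$ is odd and nondecreasing in $y$, with absolute value at least $\min(|y|,1)/K$. At $y=\theta_t$ it has median zero. Its variance is therefore at least half its second moment, hence at least $\mathcal E/K$.

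The event that no other coordinate is large is independent of $\theta_t$ and has probability tending to one. Conditioning on the other coordinates gives $\mathbb E[\beta^{*2}(I_0+I_1)]\ge\mathcal E/K$. Now (6) gives $B(w)\ge\mathcal E/K$.

By Cauchy–Schwarz, $\mathbb E[\beta(1-I_0)]=o(\sqrt{B(w)})$. By (4) and $\mathbb E\{\chi(\theta_t)-\bar\chi_t\}=0$,

$$\mathbb E[\beta I_0]=(1-w)\sum_t\mathbb E[\{\chi(\theta_t)-\bar\chi_t\}(1-I_0)]+O(\mathcal E)=o(\sqrt{\mathcal E}).$$

(b) By Proposition 1(ii), $|\{1-\varphi(w,y)\}y|\le K\min(|y|,1)$. By (5), cells with at most one $|z_t|>1$ contribute at most $K\mathcal E$ to $B(w)$. The other cells contribute at most $KA\mathcal E$.

(c) We have $\bar\theta_t^2\le2\mathcal E+4A\mathcal E=o(A)$. For fixed $L\ge1$, levels with $|\theta_t|\le L$ contribute at most $2L^2\mathcal E+2\sum_t\bar\theta_t^2=o(A)$ to $A$. Apply (3) and Proposition 1(ii), and let $L\to\infty$. For $w=0$, use $\varphi(0,\cdot)=0$. □

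We now set up the local fit. Condition on observation 1, write $\mathbb E_1$ for the conditional expectation, and let $X_1=(x^c,d)$ with $x^c\in\mathcal M$. For $j\ne1$, put

$$u_j=\frac{X_j^c-x^c}h,\qquad Z_j=\theta(X_j^d)+\varepsilon_j,\qquad\omega_{1j}=\frac{C^rP_w(d,X_j^d)W(u_j)}{(n-1)h^pf(x^c)}.$$

These weights satisfy

$$0\le\omega_{1j}\le Kv,\qquad\sum_j\mathbb E_1\omega_{1j}=1+O(h),\qquad\sum_j\mathbb E_1\omega_{1j}^2\le Kv.\tag{7}$$

Let $\varrho(u)=m(x^c+hu)-m(x^c)-hu^Tm'(x^c)$. Let $U_k(u)=(\iota_k^T,u^T)^T$, where $\iota_k$ is the $k$th unit vector in $\mathbb R^q$. Reparametrize (2) by the vector $\vartheta$ with components $a_k-m(x^c)-Q_k$ and $h\{b-m'(x^c)\}$. The score of observations $2,\dots,n$ is

$$\mathbb S(\vartheta)=\sum_{j\ne1}\sum_k\omega_{1j}U_k(u_j)\big[1\{Z_j+\varrho(u_j)\le Q_k+U_k(u_j)^T\vartheta\}-\tau_k\big].$$

It is a subgradient of a convex function, and so it is monotone. Its mean is

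$$S(\vartheta)=\sum_k\int W(u)\frac{f(x^c+hu)}{f(x^c)}U_k(u)\big[H_d\{Q_k+U_k(u)^T\vartheta-\varrho(u)\}-\tau_k\big]du.\tag{8}$$

Consider three fits at $X_1$: with all observations, without observation 1, and without observations 1 and 2. Almost surely no $p+2$ of the points $(X_j^c,Y_j)$ lie on a hyperplane, so at most $p+1$ residuals vanish for each $k$. Zero is a subgradient at a minimizer, and each observation has weight $O(v)$. Hence each of the three fits satisfies

$$|\mathbb S(\hat\vartheta)|\le Kv.\tag{9}$$

Finally, define

$$\psi_{1j}=\frac1q\sum_k\frac{\tau_k-1\{Z_j+\varrho(u_j)\le Q_k\}}{\ell_k},\qquad\zeta_1=\sum_{j\ne1}\{\omega_{1j}\psi_{1j}-\mathbb E_1(\omega_{1j}\psi_{1j})\}.\tag{10}$$

Define $\omega_{ij}$, $\psi_{ij}$, and $\zeta_i$ in the same way at $X_i$.

**Lemma 3.** *Under the conditions of Lemma 1, the following holds with conditional probability at least $1-n^{-3}$. The three fits lie within $Kv\log n$ of one another. Each satisfies $|\hat g(X_1)-g(X_1)-\beta(d)|\le K\sqrt{v\log n}$ and*

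$$\hat g(X_1)-g(X_1)=\beta(d)+h^2\Lambda(x^c)+\zeta_1+o(\sqrt v),$$

*where the remainder has a deterministic bound, uniform in $X_1$.*

*Proof.* Put $\Delta=\sqrt{v\log n}$. By (8), the Jacobian of $S$ is $\Sigma+O(h+|\vartheta|)$, where

$$\Sigma=\operatorname{diag}\Big(\ell_1,\dots,\ell_q,\ \mu_2\sum_k\ell_k\,I_p\Big).$$

By Lemma 1, $\Sigma$ is uniformly positive definite. Also $S(0)=O(h^2)$, and $S_k(0)=-\ell_kh^2\Lambda(x^c)+o(h^2)$ for $k\le q$.

With the stated probability, $|\mathbb S(0)-S(0)|\le K\Delta$ and, for all $\vartheta,\vartheta'$ in the unit ball,

$$|(\mathbb S-S)(\vartheta)-(\mathbb S-S)(\vartheta')|\le K\big(\Delta|\vartheta-\vartheta'|^{1/2}+\Delta^2\big).\tag{11}$$

To see this, apply Bernstein's inequality to all pairs in a $1/n$-net of polynomial cardinality. By (7), the summands are $O(v)$ and their total variance is $O(v|\vartheta-\vartheta'|)$. Within distance $1/n$ of a net point $\vartheta$, the oscillation of $\mathbb S$ is at most

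$$K\sum_{j,k}\omega_{1j}1\{|Z_j+\varrho(u_j)-Q_k-U_k(u_j)^T\vartheta|\le K/n\}.$$

This sum has mean $O(1/n)$, so Bernstein's inequality bounds it by $K\Delta^2$ at all net points. Since $S$ is Lipschitz, (11) follows.

Work on this event. For a large constant $K'$ and every unit vector $e$, we have $e^T\mathbb S(K'\Delta e)\ge\Delta$. By monotonicity, $|\mathbb S|\ge\Delta$ outside the ball of radius $K'\Delta$. So (9) gives $|\hat\vartheta|\le K'\Delta$. Then (9) and (11) give

$$\hat\vartheta=-\Sigma^{-1}\mathbb S(0)+O(\Delta^{3/2}+h\Delta),$$

and the remainder is $o(\sqrt v)$. Averaging the first $q$ coordinates proves the expansion.

For two of the fits, (9) and (11) give

$$|\hat\vartheta-\hat\vartheta'|\le K|S(\hat\vartheta)-S(\hat\vartheta')|\le K\big(\Delta|\hat\vartheta-\hat\vartheta'|^{1/2}+\Delta^2\big).$$

Hence $|\hat\vartheta-\hat\vartheta'|\le K\Delta^2$. □

Call two observations *near* if their continuous covariates are within $Kh$, with $K$ so large that the kernel windows of other pairs are disjoint. For a given $X_1^c\in\mathcal M$, observation 2 is near with probability $O(h^p)$.

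**Lemma 4.** *Let $\zeta_i$ have the form (10), with any uniformly bounded $\psi_{ij}=\psi(X_i,X_j,\varepsilon_j)$. Let $\beta$ be any function of the cell with $\mathbb E\beta(D)^2=B$ and $\mathbb E\beta(D)=o(\sqrt B)$. Put $\mu_i=\beta(X_i^d)+h^2\Lambda(X_i^c)$. Then*

$$n^{-1}\sum_iM_i(\mu_i+\zeta_i)^2=B+b_0h^4+\mathbb E[M_1\zeta_1^2]+o_p(v+B).$$

*Proof.* By Bernstein's inequality and $N\ge n^{c_0}$, for $l=0,1,2$ and uniformly in $d$,

$$N^{-1}\sum_{i:X_i^d=d}M_i\Lambda(X_i^c)^l=\mathbb E[M_1\Lambda(X_1^c)^l]+o_p(1).$$

Hence $n^{-1}\sum_iM_i\mu_i^2=B+b_0h^4+o_p(v+B)$.

Condition on observations 1 and 2. Up to conditionally constant terms of order $v$, we have $\zeta_1=\sum_{j\ge3}y_j$ and $\zeta_2=\sum_{j\ge3}y_j'$, where the pairs $(y_j,y_j')$ are i.i.d. and centered. The summands are $O(v)$, and each sum has variance $O(v)$. Thus $\mathbb E_1\zeta_1^4\le Kv^2$.

The covariance of the two sums is always $O(v)$. It is $O(1/n)$ if the observations are not near, because then only the centering constants contribute. Also

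$$\operatorname{Cov}\Big\{\Big(\sum y_j\Big)^2,\Big(\sum y_j'\Big)^2\Big\}=(n-2)\operatorname{Cov}(y_3^2,y_3'^2)+2(n-2)(n-3)(\mathbb Ey_3y_3')^2,$$

and the first term on the right is $O(v^3)$. Averaging over observations 1 and 2 gives

$$\operatorname{Var}\Big(n^{-1}\sum_iM_i\zeta_i^2\Big)=o(v^2).$$

Since $X^c$ and $X^d$ are independent, it also gives

$$\mathbb E\Big(n^{-1}\sum_iM_i\mu_i\zeta_i\Big)^2\le K(v+B)(vh^p+v^2+n^{-1})=o\{(v+B)^2\}.\qquad\square$$

From now on write $e_i=\hat g_{-i}(X_i)-g(X_i)$, and put

$$CV_1=CV-n^{-1}\sum_iM_i\varepsilon_i^2=n^{-1}\sum_iM_i(e_i^2-2\varepsilon_ie_i).$$

**Lemma 5.** *If $w<1$ and $\liminf\mathcal E>0$, then for CQR, $CV_1/v\to_p\infty$.*

*Proof.* *Step 1: locating the intercepts.* We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a pointwise measurable VC class with envelope $\Phi$, the expected supremum of a centered sum of $n$ i.i.d. terms is at most $K(n\mathbb E\Phi^2)^{1/2}$, where $K$ depends only on the VC index.

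Each coordinate of $\mathbb S$ is built from indicators of half-spaces in $(u_j,Z_j+\varrho(u_j))$ multiplied by a fixed function. So (7) gives $\mathbb E_1\sup_\vartheta|\mathbb S-S|\le K\sqrt v$. By (9), the leave-one-out fit has $S(\hat\vartheta)=o_p(1)$, uniformly in $X_1$.

Put $y_k=\hat a_k-m(x^c)$ and $\gamma=h\{\hat b-m'(x^c)\}$. Since $\int uW=0$, (8) yields

$$\int W(u)H_d(y_k+\gamma^Tu)du=\tau_k+o_p(1),\qquad\sum_k\int uW(u)\{H_d(y_k+\gamma^Tu)-H_d(y_k)\}du=o_p(1).$$

If $\gamma\ne0$, multiply the second relation by $\gamma^T/|\gamma|$. Every integrand becomes nonnegative. Also, $W$ gives mass at most $K\eta$ to the set $\{|\gamma^Tu|\le\eta|\gamma|\}$. Hence $\int W(u)|H_d(y_k+\gamma^Tu)-H_d(y_k)|du=o_p(1)$. We conclude that

$$H_d(y_k)=\tau_k+o_p(1).\tag{12}$$

*Step 2: a positive fraction of cells is biased.* By passing to a subsequence and changing signs if necessary, we may assume $P(\theta_{t_0}<-c)\ge c$ for some $t_0$ and some $c>0$. Fix $\pi\in(0,1/2)$. Call $d$ a *top cell* if

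$$z_t\ge\max\{y:P(\theta_t\ge y)\ge\pi\}\quad\text{for every }t.$$

Top cells have probability at least $\pi^r$. In such a cell, $z_t\ge0$ and $P(\theta_t>z_t)\le\pi$ for all $t$. So no redrawn effect exceeds the original one, except with probability $r\pi$. Also, coordinate $t_0$ is redrawn to an effect below $-c$ with probability at least $(1-w)c$. Therefore

$$H_d\{\theta(d)+y\}\ge F_\varepsilon(y)+(1-w)c\{F_\varepsilon(y+c)-F_\varepsilon(y)\}-r\pi.$$

For small enough $\pi$ and $c'\in(0,1)$, the right side exceeds $\tau_k+c'$ at $y=c_k-c'$, for every $k$. By (12) and $\sum_kc_k=0$, we have $e_1\le-c'$ with conditional probability tending to one, uniformly over top cells. Thus

$$n^{-1}\sum_iM_i\min(e_i^2,1)\ge c'^2\pi^r-o_p(1).$$

*Step 3: the cross term.* Let $\bar e_i$ be $e_i$ truncated to $[-L,L]$, where $L\ge1$. Then

$$(\varepsilon_i-e_i)^2\ge(\varepsilon_i-\bar e_i)^2-\varepsilon_i^21\{|\varepsilon_i|>L\}.$$

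If observations 1 and 2 are not near, neither $\bar e_1$ nor $\bar e_2$ depends on $\varepsilon_1$. So $n^{-1}\sum_iM_i\varepsilon_i\bar e_i$ has second moment at most $KL^2(n^{-1}+h^p)$. Hence

$$CV_1\ge c'^2\pi^r-\mathbb E[\varepsilon^21\{|\varepsilon|>L\}]-o_p(1).$$

Choose $L$ so large that the constant on the right is positive. □

## Appendix B Proofs

**Proof of Proposition 1.** (i) The functional $T$ is translation equivariant and monotone in the stochastic order. For variables with positive densities, $T(-Z)=-T(Z)$. These facts and the symmetry of $\varepsilon$ give all claims except the last. For example,

$$z-T(\xi z+\varepsilon)=T\{(1-\xi)z+\varepsilon\}.$$

Let $H=(1-w)F_\varepsilon+wF_\varepsilon(\cdot-z)$. The last claim follows from $H(y)=F_\varepsilon(y-wz)+O(z^2)$, which holds uniformly in $y$.

(ii) Let $z>0$. If $\tau_j<1-w$, then

$$c_j\le H^{-1}(\tau_j)\le F_\varepsilon^{-1}\{\tau_j/(1-w)\}.$$

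If $\tau_j>1-w$, then

$$z+F_\varepsilon^{-1}\{(\tau_j-1+w)/w\}\le H^{-1}(\tau_j)\le z+c_j.$$

The second case occurs for exactly $k$ indices.

(iii) Letting $z\to\infty$ and then $w\downarrow\tau_1$ in (ii) gives $\kappa\ge1+1/q$. We have $|H-F_\varepsilon|\le w\min(1,K|z|)$. For $w\le\tau_1/2$ this implies $|H^{-1}(\tau_j)-c_j|\le Kw|z|$, with $K$ independent of $w$. For larger $w$, we have $\varphi/w\le2/\tau_1$. So $\kappa<\infty$. The two inequalities follow from the definition of $\kappa$ and (i).

(iv) The function $I(u)=f_\varepsilon\{F_\varepsilon^{-1}(u)\}$ is concave, because its derivative $(\log f_\varepsilon)'\{F_\varepsilon^{-1}(u)\}$ is nonincreasing. Hence

$$H'(y)=(1-w)I\{F_\varepsilon(y)\}+wI\{F_\varepsilon(y-z)\}\le I\{H(y)\}.$$

So $\Psi=H^{-1}-F_\varepsilon^{-1}$ is nondecreasing. This is the dispersive ordering of Lewis and Thompson (1981). For $z>0$ we also have $\Psi\ge0$ and $\int_0^1\Psi=wz$. Therefore

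$$z\varphi(w,z)=\frac1q\sum_k\Psi(\tau_k)\le\frac{q+1}q\int_{\tau_1}^1\Psi\le\frac{q+1}q\,wz,$$

and $\kappa=1+1/q$.

For $0\le k\le q$, let $\bar c_k=(q+1)\int_{\tau_k}^{\tau_{k+1}}F_\varepsilon^{-1}$. This is the mean of $\varepsilon$ on the $k$th quantile bin. The quantity $(q+1)(\bar c_k-\bar c_{k-1})$ is the average of the convex function $1/I$ under a triangular density centered at $\tau_k$. By Jensen's inequality it is at least $1/f_\varepsilon(c_k)$. Since all $\tau_{kk'}$ are positive,

$$R_1\le\kappa^2\sum_{k,k'}\tau_{kk'}(\bar c_k-\bar c_{k-1})(\bar c_{k'}-\bar c_{k'-1})=\kappa^2\operatorname{Var}\{\mathbb E(\varepsilon\mid\text{bin})\}<\kappa^2.\qquad\square$$

**Proof of Theorem 1.** We prove the expansions for both $\mathrm{ASE}$ and $n^{-1}\sum_iM_ie_i^2$. Formula (3) is contained in Lemma 2 when $w<1$, and is trivial when $w=1$.

*CQR.* By a union bound, Lemma 3 holds for all $i$ with $M_i>0$, with probability tending to one. By Lemmas 2(a) and 4, it remains to compute $\mathbb E[M_1\zeta_1^2]$. We have

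$$P_w(d,d)\to w^r,\qquad P_w(d,d')\le1/C\quad(d'\ne d).$$

So other cells contribute $O(v/C)$ to $\mathbb E_1\zeta_1^2$, and the centering contributes $O(1/n)$.

Suppose $w=1$, or $d$ has no large coordinate in the sense of Lemma 2. Then $Q_k-\theta(d)\to c_k$ and $\ell_k\to f_\varepsilon(c_k)$. For an observation $j$ in the kernel window and in cell $d$, the conditional second moment of $\psi_{1j}$ therefore tends to $R_1$. Hence

$$\mathbb E_1\zeta_1^2=v\Big\{\frac{R_1w^{2r}\int W^2}{s^pf(x^c)}+o(1)\Big\}.$$

The remaining cells have vanishing probability, and $\mathbb E_1\zeta_1^2\le Kv$ on them. Thus $\mathbb E[M_1\zeta_1^2]=v\{b_1R_1w^{2r}s^{-p}+o(1)\}$, as required.

*LS.* Put $\bar u_j=(1,u_j^T)^T$. By Bernstein's inequality, the matrices $\sum_j\omega_{ij}\bar u_j\bar u_j^T$ equal $\operatorname{diag}(1,\mu_2I_p)+o_p(1)$, uniformly over $i$ with $M_i>0$. This holds with or without observation $i$. The error at $X_1$ is the first row of the inverse matrix applied to

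$$\sum_{j\ne1}\omega_{1j}\bar u_j\big[\varrho(u_j)+\{\theta(X_j^d)-\theta(d)\}+\varepsilon_j\big].$$

For the full fit there is an additional term $O(v|\varepsilon_1|)$. We treat the three parts of the sum in turn.

The $\varrho$ part has mean $O(h^2)$, with first coordinate $h^2\Lambda(x^c)+o(h^2)$. Its variance is $O(vh^4)$.

By additivity, the $\theta$ part has mean $\{(1,0,\dots,0)^T+O(h)\}\beta_{LS}(d)$, where

$$\beta_{LS}(d)=-(1-w)\{\theta(d)-\mathbb E\theta(D)\}.$$

Its variance is at most $Kv\sum_{d'}P_w(d,d')^2\{\theta(d')-\theta(d)\}^2$. The average of this bound over $d$ is at most $Kv(1-w)A/C=o\{(1-w)^2A\}$.

The $\varepsilon$ part has second moment $O(v)$.

Thus the error at $X_i$ is $\beta_{LS}(X_i^d)+h^2\Lambda(X_i^c)+\sum_{j\ne i}\omega_{ij}\varepsilon_j$, plus a remainder whose weighted average square is $o_p(\mathcal R_{LS})$.

Apply Lemma 4 with $\psi_{ij}=\varepsilon_j1\{|\varepsilon_j|\le L\}$, which is centered by symmetry. The variance is computed as for CQR, with $\mathbb E[\varepsilon^21\{|\varepsilon|\le L\}]$ in place of $R_1$. The discarded part has expected weighted average square at most $Kv\,\mathbb E[\varepsilon^21\{|\varepsilon|>L\}]$. Letting $n\to\infty$ and then $L\to\infty$ completes the proof. □

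**Proof of Theorem 2.** We show that $CV_1/\mathcal R\to_p1$ in each case covered by Theorem 1. The grid is finite, $\min_G\mathcal R=O(v)$, and Lemma 5 excludes the other grid points. So this implies the theorem. By the proof of Theorem 1, it suffices to show that

$$n^{-1}\sum_iM_i\varepsilon_ie_i=o_p(\mathcal R).$$

*LS.* On an event that depends only on the design and has probability tending to one, $e_i=\pi_i+\sum_{j\ne i}\tilde\omega_{ij}\varepsilon_j$, where $\pi_i$ and $\tilde\omega_{ij}$ are functions of the design. Given the design, the cross term has second moment at most

$$Kn^{-2}\sum_iM_i\Big(\pi_i^2+\sum_j\tilde\omega_{ij}^2\Big)=O_p(\mathcal R/n)=o_p(\mathcal R^2).$$

*CQR.* First, $n^{-1}\sum_iM_i\varepsilon_i\beta(X_i^d)=O_p(\sqrt{B(w)/n})=o_p(\mathcal R)$. Put $\bar e_i=\chi\{e_i-\beta(X_i^d)\}$. By Lemma 3, with probability tending to one the truncation has no effect for any $i$ with $M_i>0$.

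We use a leave-two-out argument familiar from stability analysis; see Bousquet and Elisseeff (2002). Let $\bar e_i^{(j)}$ be the version of $\bar e_i$ that also omits observation $j$. Neither $\bar e_1^{(2)}$ nor $\bar e_2$ depends on $\varepsilon_2$. None of $\bar e_1$, $\bar e_1^{(2)}$, and $\bar e_2^{(1)}$ depends on $\varepsilon_1$. Hence

$$\mathbb E[M_1M_2\varepsilon_1\varepsilon_2\bar e_1\bar e_2]=\mathbb E\big[M_1\varepsilon_1(\bar e_1-\bar e_1^{(2)})\,M_2\varepsilon_2(\bar e_2-\bar e_2^{(1)})\big].$$

By Cauchy–Schwarz, this is at most $\mathbb E[M_1^2(\bar e_1-\bar e_1^{(2)})^2]$ in absolute value. The difference vanishes unless the two observations are near. Lemma 3 therefore gives the bound $Kh^p(v\log n)^2+Kn^{-3}$. It also gives $\mathbb E[M_1^2\bar e_1^2]\le Kv\log n$. Thus

$$\mathbb E\Big(n^{-1}\sum_iM_i\varepsilon_i\bar e_i\Big)^2\le K\Big\{\frac{v\log n}n+h^p(v\log n)^2+n^{-3}\Big\}=o(v^2).\qquad\square$$

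**Proof of Theorem 3.** Fix the grid. Pass to a subsequence along which Theorem 2 applies, $A/v\to\bar A\in[0,\infty]$, and $B(w)/v\to J(w)\in[0,\infty]$ for each $w\in G_w$. With the convention $\infty\cdot0=0$, (3) and Proposition 1(iii) give

$$\bar A(1-\kappa w)_+^2\le J(w)\le\bar A\min\{1,\kappa^2(1-w)^2\}.\tag{13}$$

This also holds when $\liminf\mathcal E>0$, because then $\bar A=\infty$. By Theorem 2, $\mathrm{RASE}\to_pL_{LS}/L_{CQR}$, where

$$L_{LS}=\min_G\{b_0s^4+b_1w^{2r}s^{-p}+\bar A(1-w)^2\},\qquad L_{CQR}=\min_G\{b_0s^4+b_1R_1w^{2r}s^{-p}+J(w)\}.$$

Both minima are positive and finite.

Put $V=\min_{s>0}(b_0s^4+b_1s^{-p})$. For $y\ge0$, scaling gives

$$\inf_{s>0}(b_0s^4+b_1ys^{-p})=Vy^\alpha.$$

On a $\delta$-fine grid, the minimum over $G_s$ exceeds this by $o_\delta(1)$, uniformly for $y\le\max(1,R_1)$. Here $o_\delta(1)$ denotes a bound that tends to zero with $\delta$ and does not depend on the effects.

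*Upper bound.* Let $(s,w)$ attain $L_{CQR}$. Choose $w_0\in(0,1/\kappa)$ with $(1-\kappa w_0)^{-2}=1+\eta/2$.

If $w\le w_0$, evaluate the LS criterion at $(s,0)$. By (13),

$$L_{LS}\le b_0s^4+\bar A\le(1+\eta/2)L_{CQR}.$$

If $w>w_0$, evaluate it at the smallest grid value that is at least $\min(\kappa w,1)$, and optimize over $G_s$. This gives

$$L_{LS}\le V(\kappa w)^{2r\alpha}+\bar A(1-\kappa w)_+^2+o_\delta(1)\le\overline E\,L_{CQR}+o_\delta(1).$$

In this case $L_{CQR}\ge V(R_1w_0^{2r})^\alpha$, so the error term is negligible for small $\delta$.

*Lower bound.* Let $(s,w)$ attain $L_{LS}$. Choose $w_1\in(0,1)$ with $(1-w_1)^2=\underline E$.

If $w\le w_1$, then $L_{CQR}\le b_0s^4+\bar A\le L_{LS}/\underline E$.

If $w>w_1$, then $L_{LS}\ge Vw_1^{2r\alpha}$, and (13) gives

$$L_{CQR}\le V(R_1w^{2r})^\alpha+\kappa^2\bar A(1-w)^2+o_\delta(1)\le L_{LS}/\underline E+o_\delta(1).$$

*The case $Cv\to0$.* If $\bar A<\infty$, then $\max_{t,l}\theta_t(l)^2\le2CA\to0$, and (3) gives $J(w)=\bar A(1-w)^2$. If $\bar A=\infty$, then $\mathcal E\ge\min(A,1/C)$ implies $\mathcal E/v\to\infty$. So $J(w)=\infty$ for $w<1$, by Lemma 2(a) when $\mathcal E\to0$ and by definition otherwise. In both cases the left inequality in (13) holds with $\kappa$ replaced by $1$. The argument for the upper bound then applies with this replacement. □

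**Proof of Theorem 4.** We keep the notation of the preceding proof.

(i) By Lemma 2(c), $J(w)=\infty$ for $w<\tau_q$. By Lemma 2(b), $J(w)=0$ for $w>\tau_q$. For each $s$ the variance term is strictly increasing in $w$. So Theorem 2 shows that CQR selects the smallest grid value above $\tau_q$. Since $\bar A=\infty$, LS selects $w=1$. Therefore

$$L_{LS}=V+o_\delta(1),\qquad L_{CQR}=V(R_1\tau_q^{2r})^\alpha+o_\delta(1),$$

which gives the stated ratio.

If $Cv\to\infty$, give one level of each covariate the effect $\sqrt C$, and give all other levels effect zero. Then $\mathcal E=r/C=o(v)$ and $A\to r$.

(ii) By Lemma 2(c), $J(w)=\bar A(1-k/q)^2$ at the grid values in $[\tau_k,\tau_{k+1})$, and $J(1)=0$. Within each of these intervals, with $w=1$ attached to the last, the limiting criterion is strictly increasing in $w$. Apply Theorem 2.

(iii) If $E>R_1^{-\alpha}$, take any effects with $\liminf\mathcal E>0$. Both estimators select $w=1$, and $L_{LS}/L_{CQR}=R_1^{-\alpha}+o_\delta(1)$.

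Now let $E>\kappa^{-2}$. By Proposition 1(i),

$$\kappa=\sup_{0\le u<1,\ z\in\mathbb R}\frac{1-\varphi(u,z)}{1-u}.$$

Since $\kappa>1$, we can choose $z\ne0$ and $0<u_0<u_1<u<1$ such that

$$(1-u_0)^2<E\{1-\varphi(u,z)\}^2.$$

For a given $r$, take $C=\lceil n^\gamma\rceil$ with $4/(4r+p+4)<\gamma<1/r$. Then Assumption 1 holds and $Cv\to\infty$. Put $\bar A=Vu_1^{2r\alpha}$. Let $\theta_1$ equal $z$ on $\lceil C\bar Av/z^2\rceil$ levels, and let all other effects vanish. Then $\mathcal E\to0$ and $A/v\to\bar A$, and (3) gives $J(w)=\bar A\{1-\varphi(w,z)\}^2$.

Evaluating the LS criterion near $u_0$ gives

$$L_{LS}\le\bar A\{(u_0/u_1)^{2r\alpha}+(1-u_0)^2\}+o_\delta(1).$$

For $w\le u$, monotonicity of $\varphi$ gives $J(w)\ge\bar A\{1-\varphi(u,z)\}^2$. For $w>u$, the CQR criterion is at least $VR_1^\alpha u^{2r\alpha}$, which exceeds $\bar A$ when $r$ is large. Hence $L_{CQR}\ge\bar A\{1-\varphi(u,z)\}^2$ for large $r$. Taking $r$ large and then $\delta$ small gives $L_{LS}/L_{CQR}<E$. □

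**Proof of Proposition 2.** Differentiating the quantiles of $(1-w)F_\varepsilon+wF_\varepsilon(\cdot-z)$ at $w=0$ gives, for $z>0$,

$$\kappa\ge\frac1{qz}\sum_{k=1}^q\frac{F_\varepsilon(c_k)-F_\varepsilon(c_k-z)}{f_\varepsilon(c_k)}.$$

All terms are nonnegative. Take $z=(1+\eta)c_q$ with $\eta>0$, and $k=q+1-j$ with $j$ fixed. The tail condition makes $1-F_\varepsilon$ regularly varying with index $-\nu$. So, as $q\to\infty$,

$$\frac{c_k}{c_q}\to j^{-1/\nu},\qquad q\,c_kf_\varepsilon(c_k)\to\nu j,\qquad F_\varepsilon(c_k)-F_\varepsilon(c_k-z)\to1.$$

The $j$th term therefore tends to $j^{-1-1/\nu}/\{(1+\eta)\nu\}$. Apply Fatou's lemma and let $\eta\to0$. Finally,

$$\sum_{j\ge1}j^{-1-1/\nu}>\int_1^\infty y^{-1-1/\nu}dy=\nu.\qquad\square$$
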